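# One Statistic Suffices: Sharp Limits of Statistical Functional Model Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much of the return distribution a model must match in order to support risk-sensitive planning. Kastner, Erdogdu and Farahmand (2023) showed that matching whole distributions suffices for every risk measure, and that matching finitely many statistics suffices for the risk measures in their span. They left open what happens outside the span. We construct a single real-valued, Wasserstein-Lipschitz statistic such that any model matching it for all stationary policies plans optimally for *every* risk measure. If the statistic is matched only up to $\varepsilon$, the regret is $\tilde O(\varepsilon^{2/5})$ for all Lipschitz risk measures, and we prove that the exponent $2/5$ is optimal. More generally, the minimax regret with $k\le\mathrm{poly}(1/\varepsilon)$ Lipschitz statistics is $\max\{(\varepsilon/k)^{2/5},\varepsilon^{2/3}\}$, up to a factor $\varepsilon^{o(1)}$. For $k$ exactly matched statistics that are polynomials of degree $d$ in the distribution, it is $\Theta(1/(kd))$.

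## 1 Introduction

A learnt model of an environment needs to be accurate only in the respects that affect decisions (Farahmand et al., 2017). For an agent that maximizes expected return, it is enough that the model predicts the value of each policy (Grimm et al., 2021). An agent that cares about risk needs more.

Kastner et al. (2023) proposed two stronger requirements. The first is that the model reproduces the return distribution of every policy. This supports optimal planning for any risk measure, but it involves an infinite-dimensional object. The second is that the model reproduces a *sketch*, a finite list of statistics of the return. This supports optimal planning for risk measures in the span of the sketch. Their Appendix F asks for performance bounds for the remaining risk measures.

Finitely many continuous statistics cannot determine a distribution, so one might expect every sketch to fail for some risk measure. This overlooks the fact that the model must match the sketch for *all* policies. Randomizing between two policies traces a curve of return distributions, and the values of one nonlinear statistic along a curve can identify the curve.

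We therefore ask: *how well can the best sketch of a given size plan for all risk measures at once?* Our contributions are as follows.

- We show that sketches of size $k$ and polynomial degree $d$ have minimax regret $\Theta(1/(kd))$. Degree can replace size, but no finite degree removes the regret (Section 3).
- We construct one Lipschitz statistic that gives the same planning guarantee as full distribution equivalence, and we bound the regret when it is matched approximately (Section 4).
- We prove a lower bound with the same exponents for every Lipschitz sketch, using MDPs with five states and two actions (Section 5).

### Notation

We write $\mathscr P$ for the probability measures on $[-1,1]$, $F_\nu$ for the distribution function of $\nu$, and $\mathbb E\nu$ for its mean. The 1-Wasserstein distance is $W(\nu,\nu')=\int|F_\nu-F_{\nu'}|$. Logarithms are natural. The letters $c,C$ denote positive constants that may change from line to line.

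## 2 Background

We consider MDPs with finitely many states and actions and discount $\gamma\in[0,1)$, and set $H=1/(1-\gamma)$. Rewards may be random and lie in $[-(1-\gamma),1-\gamma]$, so returns lie in $[-1,1]$. Policies are stationary and may be randomized. The law of the return of $\pi$ from $x$ is $\eta^\pi(x)$ in the true model $m^*$. It is $\eta^\pi_{\tilde m}(x)$ in an approximate model $\tilde m$ with the same states, actions, discount and reward range.

### 2.1 Statistical functional equivalence

A risk measure is a function $\rho:\mathscr P\to\mathbb R$, and a sketch of size $k$ is a function $\psi:\mathscr P\to\mathbb R^k$. We call either *Lipschitz* if each coordinate is 1-Lipschitz with respect to $W$. Up to scaling, this includes CVaR at any positive level, spectral risk measures with bounded weight, and the mean-variance criterion. A functional is *monotone* if it respects first-order stochastic dominance.

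**Definition 2.1.** A model $\tilde m$ is *$(\psi,\varepsilon)$-equivalent* to $m^*$ if
$$\|\psi(\eta^\pi_{\tilde m}(x))-\psi(\eta^\pi(x))\|_\infty\le\varepsilon\qquad\text{for all }\pi\text{ and }x.$$

For $\varepsilon=0$ this is the proper statistical functional equivalence of Kastner et al. (2023). For $\varepsilon>0$ it parallels the approximate value equivalence of Grimm et al. (2022). A tolerance has meaning only once $\psi$ is normalized. The Lipschitz normalization ensures that $\psi$ can be evaluated to accuracy $\varepsilon$ from any approximation of the return distribution that is $\varepsilon$-accurate in $W$.

**Definition 2.2.** The *planning regret* $\mathrm{Reg}_\gamma(\psi,\varepsilon)$ is the supremum of
$$\sup_\pi\rho(\eta^\pi(x))-\rho(\eta^{\tilde\pi}(x))$$
over all $(\psi,\varepsilon)$-equivalent pairs with discount $\gamma$, all states $x$, all Lipschitz $\rho$, and all $\tilde\pi$ maximizing $\rho(\eta^{\pi}_{\tilde m}(x))$.

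Both of our upper bounds use the following immediate fact.

**Remark 2.3.** The regret at $x$ is at most $2\delta$ if $W(\eta^\pi(x),\eta^\pi_{\tilde m}(x))\le\delta$ for all $\pi$. It is also at most $2\delta$ if all the laws $\eta^\pi(x)$ lie within $\delta$ of one law.

### 2.2 Known guarantees

Proposition 5.10 of Kastner et al. (2023) gives optimal planning when $\rho$ is an affine function of $\psi$, and its proof works for any function of $\psi$. For other risk measures, the guarantees we know of come from approximating each distribution separately. For example, laws in $\mathscr P$ with the same first $n$ moments satisfy
$$W(\nu,\nu')\le C/n. \tag{1}$$
This follows from Jackson's approximation theorem; see Kong and Valiant (2017). It gives regret $O(1/k)$ with $k$ moments, a bound that does not vanish as $\varepsilon\to0$. Rowland et al. (2019) and Marthe et al. (2023) study which statistics admit exact dynamic programming. Cristi et al. (2026) prove impossibility results for decisions based on moments.

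In the risk-neutral setting, Letcher et al. (2026) recover transition kernels from values for a sufficiently rich set of known reward functions. Our setting has a single unknown reward kernel, and our upper bounds do not depend on the number of states.

The idea that a scalar observed along a curve can identify a higher-dimensional state goes back to Takens (1981). Eftekhari et al. (2018) give stable versions. Those results concern a given finite-dimensional dynamical system, whereas we need one observable for the curves of all MDPs.

## 3 Limitations of polynomial sketches

We begin with an example of the information that randomized policies provide.

**Example 3.1.** Suppose two actions end the episode, with mean rewards $a_0$ and $a_1$, and the second is chosen with probability $p$. The criterion $\mathbb E-\lambda\mathrm{Var}$, with $\lambda>0$, is quadratic in $p$ with leading coefficient $\lambda(a_1-a_0)^2$. A model matching this criterion for all policies must therefore also match $|a_1-a_0|$.

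A sketch has *degree at most $d$* if each coordinate has the form $\nu\mapsto\int f\,d\nu^{\otimes d}$ with $f$ bounded and measurable. Each coordinate then has an unbiased estimator based on $d$ independent rollouts. Moments have degree one and the variance has degree two.

**Theorem 3.2.** *There is an absolute constant $C$ such that for all $k,d\ge1$ and $\gamma\in[0,1)$,*
$$\frac{1-\gamma}{4(kd+1)}\le\inf_\psi\mathrm{Reg}_\gamma(\psi,0)\le\frac{C}{kd},$$
*where $\psi$ ranges over sketches of size $k$ and degree at most $d$.*

Thus one statistic of degree $d$ gives the same order of guarantee as $d$ moments. The upper bound uses generic polynomials in the moments. Its proof adapts the method by which Clemens (1986) and Ein (1988) exclude rational curves from generic varieties. The lower bound uses the Borsuk–Ulam theorem, as in the theory of nonlinear widths (DeVore et al., 1989).

## 4 A single statistic for all risk measures

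Once the restriction on the degree is dropped, the regret can be removed entirely.

**Theorem 4.1.** *There is an absolute constant $C$ such that for every $\gamma\in[0,1)$ and $k\ge1$, some Lipschitz sketch $\psi$ of size $k$ with monotone coordinates has the following properties.*

1. *If $\tilde m$ is $(\psi,0)$-equivalent to $m^*$, then at each state $x$, either $\eta^\pi_{\tilde m}(x)=\eta^\pi(x)$ for all $\pi$, or $\eta^\pi(x)$ does not depend on $\pi$. Hence, for every risk measure, a policy optimal in $\tilde m$ is optimal in $m^*$.*
2. *For all $\varepsilon\in(0,1]$,*
$$\mathrm{Reg}_\gamma(\psi,\varepsilon)\le C\left[\Big(\frac{H\varepsilon}{k}\Big)^{2/5}+\varepsilon^{2/3}\right]\log^4\frac{eH}{\varepsilon}.$$

With $k=1$, part 1 obtains from one scalar the conclusion that Kastner et al. (2023, Theorem 4.3) obtain from full distribution equivalence. It requires no continuity of the risk measure. The sketch does not depend on the MDP, the risk measure or $\varepsilon$, and the proof does not use the finiteness of the state and action spaces.

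The statistic is half the mean plus one small perturbation at each resolution. Each perturbation is a truncated distance to a Poisson point process. Distances to random sets are a standard tool in metric embeddings (see Chang et al., 2024).

The exponents have a simple informal explanation. At resolution $1/n$, a distribution carries about $n$ bits. Along a typical curve of length $1/n$ in this $n$-dimensional space, a Lipschitz statistic moves by about $n^{-3/2}$, which yields $n^{-3/2}/\varepsilon$ distinguishable readings. Identification then requires both $n^{-3/2}\gtrsim\varepsilon$ and $kn^{-3/2}/\varepsilon\gtrsim n$.

## 5 Limitations of approximate equivalence

We now show that neither exponent can be improved.

**Theorem 5.1.** *Fix $\gamma\in(0,1)$ and $A,\alpha>0$. For all sufficiently small $\varepsilon>0$, every Lipschitz sketch $\psi$ of size $k\le\varepsilon^{-A}$ satisfies*
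$$\mathrm{Reg}_\gamma(\psi,\varepsilon)\ge\max\big\{(\varepsilon/k)^{2/5},\ \varepsilon^{2/3}\big\}^{1+\alpha}.$$
*The bound is witnessed by two models with five states and two actions, and by a multiple of a monotone, translation-equivariant risk measure. Each model has a policy that is optimal at all states simultaneously, and every optimal policy of $\tilde m$ incurs the stated regret.*

The sketch may depend on $\varepsilon$ here. Combining the two theorems determines the rate.

**Corollary 5.2.** *Fix $\gamma\in(0,1)$ and $a\ge0$. As $\varepsilon\to0$, the infimum of $\mathrm{Reg}_\gamma(\psi,\varepsilon)$ over Lipschitz sketches of size $\lceil\varepsilon^{-a}\rceil$ is*
$$\varepsilon^{\min\{2(1+a)/5,\ 2/3\}+o(1)}.$$

Additional statistics improve the exponent until there are about $\varepsilon^{-2/3}$ of them. No polynomial number improves it further.

The proof needs a long curve of return distributions along which a given sketch hardly moves. We use randomly oriented circular arcs, following the rotation argument of Maurey and Pisier (Pisier, 1986). The main difficulty is to make the stationary policies of an MDP trace such an arc. Discounting achieves this: each extra visit to a decision state rescales the frequencies of later rewards, so the coefficients of an arbitrary polynomial curve can be stored in separate frequency bands.

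## 6 Conclusion

A sketch can support planning far outside its span, because it is matched along whole curves of policies. One Lipschitz statistic is enough for every risk measure. What limits a sketch is its degree and the accuracy to which it is matched, and we have determined the minimax rate under each restriction.

## A Proofs

Given policies $\pi,\pi'$, we write $\pi_p=(1-p)\pi+p\pi'$ for $p\in[0,1]$.

### A.1 Section 3 Proofs

**Lemma A.1.** *Let $Q=(Q_1,\dots,Q_k)$ be real polynomials of degree $d$ in $n$ variables. Suppose their coefficients, over all monomials of degree at most $d$, are algebraically independent over $\mathbb Q$, and that $k(d-2)>8n$. If $X,Y\in\mathbb R(p)^n$ satisfy $Q(X)=Q(Y)$, then either $X=Y$ or both are constant.*

*Proof.* Suppose not, and assume without loss of generality that $X_1\ne Y_1$. Put $\mathbb K=\mathbb R(p)$. Write the $2n$ coordinates of $(X,Y)$ over their least common denominator $q$, and let $e\ge1$ be the largest degree among $q$ and the numerators. Define
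$$\mathcal F_j=\{f/q^j: f\in\mathbb R[p],\ \deg f\le je\}.$$
These real vector spaces increase with $j$, and $\mathcal F_i\mathcal F_j\subseteq\mathcal F_{i+j}$.

*Differentiating in the coefficients.* By algebraic independence, for each coefficient of $Q$ there is a derivation $\partial$ of the field $\mathbb R$ that sends it to $1$ and the other coefficients to $0$. Extend $\partial$ to $\mathbb K$ by $\partial p=0$. The quotient rule gives $\partial(X,Y)\in\mathcal F_2^{2n}$.

Let $V$ be the space of $k$-tuples of polynomials over $\mathbb K$ of degree at most $d$ in $Z_1,\dots,Z_n$. Its monomial basis is indexed by the coefficients of $Q$. Define a $\mathbb K$-linear map $v:V\to\mathbb K^{2n}$ by sending each basis element to the corresponding $\partial(X,Y)$. Applying the derivations to $Q(X)=Q(Y)$ gives
$$P(X)-P(Y)=J\,v(P)\quad\text{for all }P\in V,\qquad J=(-DQ(X),\,DQ(Y)). \tag{2}$$
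Let $U=v(V)$ and $U_0=U\cap\ker J$. Since $X\ne Y$, (2) shows that $J$ induces an isomorphism $U/U_0\to\mathbb K^k$. It also shows that $U_0=v(\{P:P(X)=P(Y)\})$.

*A basis of low degree.* The scalar polynomials of degree at most $d$ that agree at $X$ and $Y$ are spanned by $1$ and by the monomial multiples, of degree at most $d$, of
$$(Y_1-X_1)(Z_j-X_j)-(Y_j-X_j)(Z_1-X_1)\ \ (j\ge2)\qquad\text{and}\qquad(Z_1-X_1)(Z_1-Y_1).$$
To see this, eliminate $Z_2,\dots,Z_n$ using the first family and then divide by the last polynomial. All these generators have coefficients in $\mathcal F_2$. Hence $U_0$ has a basis with entries in $\mathcal F_4$.

Choose $\dim U\le2n$ coordinates onto which $U$ projects isomorphically. For a real scalar polynomial $P$ of degree at most $d$, let $\Delta(P)$ be the determinant, in these coordinates, of $v(P\mathbf e_1),\dots,v(P\mathbf e_k)$ followed by this basis of $U_0$. Then $\Delta(P)\in\mathcal F_{8n}$. By (2),
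$$\Delta(P)=(P(X)-P(Y))^k\Delta_0,$$
where $\Delta_0\neq0$ does not depend on $P$. Therefore, for two such polynomials $P,P'$ with $P(X)\ne P(Y)$, the function
$$f=\frac{P'(X)-P'(Y)}{P(X)-P(Y)}$$
has at most $8ne/k$ poles on the Riemann sphere, counted with multiplicity.

*Counting poles.* At each pole $w$ of $(X,Y)$, including $\infty$, let $e_w$ be the largest pole order of a coordinate. Then $\sum_we_w=e$. Choose a real linear form $P$ such that $a=P(X)$ and $b=P(Y)$ differ, and such that at every $w$ one of them has a pole of order $e_w$. These conditions exclude only finitely many proper subspaces.

Let $h_j=\sum_{i=0}^ja^ib^{j-i}$. As binary forms, $h_{d-1}$ and $h_{d-2}$ have no common nontrivial zero, because
$$h_{d-1}=ah_{d-2}+b^{d-1}=bh_{d-2}+a^{d-1}.$$
So at every $w$, one of them has a pole of order at least $(d-2)e_w$. For all but finitely many real $t$, so does $h_{d-1}+th_{d-2}$. This is the function $f$ for $P'=P^d+tP^{d-1}$. Hence $(d-2)e\le8ne/k$, a contradiction. ∎

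**Proof of Theorem 3.2.** *Upper bound.* If $d\le2$, use the first $k$ moments and (1). If $kd<25$, use $\mathrm{Reg}\le2$. Otherwise put $n=\lfloor kd/25\rfloor$, so that $k(d-2)\ge kd/3>8n$. Let $\psi=Q\circ\mu$, where $\mu$ lists the first $n$ moments and $Q$ is as in Lemma A.1. This sketch has degree at most $d$.

Under $\pi_p$, the vector of $j$th moments of the return solves a linear system with invertible matrix $I-\gamma^jP^{\pi_p}$, where $P^{\pi_p}$ is the transition matrix. The right side is polynomial in $p$ and the lower moments. By induction,
$$X(p)=\mu(\eta^{\pi_p}(x))\qquad\text{and}\qquad Y(p)=\mu(\eta_{\tilde m}^{\pi_p}(x))$$
are rational functions of $p$. Equivalence gives $Q(X)=Q(Y)$.

If some $\pi$ has different moment vectors in the two models at $x$, then Lemma A.1 makes $X$ constant for every $\pi'$. All policies then have the same first $n$ true moments at $x$. Otherwise the two models agree on these moments for every policy. In both cases, (1) and Remark 2.3 give regret at most $C/n$.

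*Lower bound.* Put $N=kd+1$, $h=(1-\gamma)/(2N)$, and $z_j=-(1-\gamma)+(4j-2)h$ for $1\le j\le N$. For $\theta\in\mathbb R^N$ with $\|\theta\|_1=1$, let $m_\theta$ have one decision state with two actions. Both lead to an absorbing state with zero reward, and their reward laws are
$$\sum_j|\theta_j|\delta_{z_j}\qquad\text{and}\qquad\sum_j(\theta_j^+\delta_{z_j+h}+\theta_j^-\delta_{z_j-h}).$$
Each coordinate of $\psi$ is a polynomial of degree at most $d$ in the probability $p$ of the second action. The constant terms are even in $\theta$, and the other $kd$ coefficients are continuous in $\theta$. By the Borsuk–Ulam theorem, every continuous map $S^{kd}\to\mathbb R^{kd}$ identifies some antipodal pair. So $m_\theta$ and $m_{-\theta}$ are $(\psi,0)$-equivalent for some $\theta$.

After replacing $\theta$ by $-\theta$ if necessary, $w=\sum_j\theta_j^+\ge1/2$. Let $u$ be continuous, with slope one on the intervals $[z_j-h,z_j+h]$ for which $\theta_j>0$ and slope zero elsewhere. As a function of $p$, the Lipschitz risk measure $\int u\,d\nu$ has slope $wh$ in $m_\theta$ and $-wh$ in $m_{-\theta}$. The regret is $wh\ge h/2$. ∎

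### A.2 Section 4 Proofs

**Lemma A.2.** *For each $n\ge2$ there is a random function $g:\mathbb R^n\to[0,1]$, always 1-Lipschitz for $\|\cdot\|_1$, with the following property. Let $M\ge10$ and $D=16\log M$. Suppose the points $x_1,\dots,x_M,y_1,\dots,y_M$ satisfy*
$$\|x_j-x_l\|_2\ge D|j-l|,\qquad\|x_j-y_l\|_2\ge D\qquad\text{for all }j,l.$$
*Then for any reals $t_1,\dots,t_M$,*
$$\mathbb P\big(|g(x_j)-g(y_j)-t_j|<\tfrac12\text{ for all }j\big)\le e^{-M/20}.$$

*Proof.* Let $B(x)$ be the $\ell_1$ ball of radius $n$ about $x$. Let $\lambda$ be Lebesgue measure, scaled so that $\lambda(B(x))=1$. Take a Poisson process $\mathcal Z$ of intensity $\lambda$, and define
$$g(x)=\min\{1,(n-\operatorname{dist}_1(x,\mathcal Z))_+\}.$$
The value $g(x)$ depends only on $\mathcal Z\cap B(x)$.

*Overlap of two balls.* Let $U$ be uniform on $B(0)$, and let $\Gamma$ be an independent Gamma variable with shape $n+1$. Then $\Gamma U/n$ has density $2^{-n}e^{-\|z\|_1}$. For a Euclidean unit vector $v$, symmetry and Jensen's inequality give
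$$\mathbb Ee^{\langle U,v\rangle/2}\le\mathbb Ee^{\langle\Gamma U/n,v\rangle/2}=\prod_j(1-v_j^2/4)^{-1}\le4/3.$$
Split $B(x)\cap B(y)$ by the hyperplane bisecting $x$ and $y$, and apply Markov's inequality to each half. This gives
$$\lambda(B(x)\cap B(y))\le3e^{-\|x-y\|_2/4}. \tag{3}$$

*Shared points.* Let $S$ be the set of points that lie in some $B(x_j)$ and in at least one other of the $2M$ balls. By (3), $\lambda(S)\le6/M^2$.

Let $N(z)$ count the balls $B(x_j)$ containing $z$. If $N(z)\ge i\ge2$, then two of their indices differ by at least $i-1$. Hence $\lambda\{N\ge i\}\le3M^{2-4(i-1)}$, and
$$\int_Se^{N}d\lambda\le\frac{6e}{M^2}+\sum_{i\ge2}3e^iM^{2-4(i-1)}\le1.$$
The exponential formula for Poisson processes now gives
$$\mathbb E\exp\sum_{z\in\mathcal Z\cap S}N(z)=\exp\int_S(e^N-1)\,d\lambda\le e.$$
Call $j$ *free* if $\mathcal Z\cap S\cap B(x_j)$ is empty. By Markov's inequality, at least $M/2$ indices are free, except with probability at most $e^{1-M/2}$.

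*Independent trials.* The sets $A_j=B(x_j)\setminus S$ are pairwise disjoint and meet no $B(y_l)$. Condition on $\mathcal Z$ outside their union. This fixes all the values $g(y_l)$ and the set of free indices, and the values $g(x_j)$ at free indices are conditionally independent.

For free $j$, we have $g(x_j)=0$ with probability at least $e^{-1}$. The ball of radius $n-1$ about $x_j$ has measure $(1-1/n)^n\ge1/4$, so its intersection with $A_j$ has measure at least $1/6$. Thus $g(x_j)=1$ with probability at least $1-e^{-1/6}$.

An open interval of length one cannot contain both $0$ and $1$. So each free index satisfies its inequality with probability at most $e^{-1/6}$. The total probability is at most $e^{1-M/2}+e^{-M/12}\le e^{-M/20}$. ∎

**Proof of Theorem 4.1.** For $i\ge1$, and a large absolute constant $C_0$, put
$$n=4^i,\qquad M=10+\Big\lceil\frac{C_0nH\log^2(nH)}{k}\Big\rceil,\qquad\Lambda_i=16n^{3/2}M\log M,$$
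$$a_i=\frac1{4i^2\Lambda_i},\qquad\tau=\frac{a_i}{40}.$$
Then $a_{i+1}\le a_i/8$ and $4\tau\le1/n$.

*Step 1: discretization.* Split $[-1,1]$ into $n$ equal cells $I_j$, and let $u_i(\nu)=(\int_{I_j}F_\nu)_{j\le n}$. On a cell where $F_\nu-F_{\nu'}$ changes sign, its absolute value is at most $\nu(I_j)+\nu'(I_j)$. Therefore
$$\|u_i(\nu)-u_i(\nu')\|_1\le W(\nu,\nu')\le\|u_i(\nu)-u_i(\nu')\|_1+4/n. \tag{4}$$
For $l<i$, the coordinates of $u_l$ are block sums of those of $u_i$. Also, $\mathbb E\nu$ equals one minus the sum of the coordinates of $u_i(\nu)$.

*Step 2: a finite net for the curves of all MDPs.* Let $T=\lceil H\log(1/\tau)\rceil$. Truncating the return after $T$ steps changes it by at most $\gamma^T\le\tau$.

The policy $\pi_p$ can be run by tossing an independent $p$-coin at each step to choose between $\pi'$ and $\pi$. Given the number of heads in the first $T$ tosses, the law of the truncated return does not depend on $p$. Since $u_i$ is affine, in any MDP the curve $p\mapsto u_i(\eta^{\pi_p}(x))$ is uniformly within $2\tau$ in $\ell_1$ of a curve
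$$p\mapsto\sum_{l=0}^T\binom Tlp^l(1-p)^{T-l}c_l,\qquad c_l\in\big([0,2/n]\cap(\tau/n)\mathbb Z\big)^n.$$
Let $\mathcal C_i$ be the set of these curves. Then
$$\log|\mathcal C_i|\le n(T+1)\log(1+2/\tau)\le CnH(\log(nH)+\log C_0)^2.$$
We fix $C_0$ so large that $|\mathcal C_i|^2e^{-kM/20}<1$ for all $i$, $k$ and $H$.

*Step 3: the sketch.* We define
$$\psi(\nu)=\tfrac12(\mathbb E\nu)\mathbf 1+\sum_{i\ge1}a_i\,g_i(\Lambda_iu_i(\nu)),$$
where each of the $k$ coordinates of $g_i$ is a realization of the function in Lemma A.2, chosen below. The series has Lipschitz constant at most $\sum_i1/(4i^2)<1/2$, so $\psi$ is Lipschitz. Its coordinates are monotone, because $\mathbb E\nu'-\mathbb E\nu=W(\nu,\nu')$ whenever $\nu'$ dominates $\nu$.

The mean term and the first $i$ terms of the series together have the form $f_i(u_i(\nu))$, where each coordinate of $f_i$ is 1-Lipschitz on $(\mathbb R^n,\|\cdot\|_1)$.

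Call $(X,Y)\in\mathcal C_i^2$ *admissible* if
$$\|X(0)-Y(0)\|_2\ge3n^{-3/2}\qquad\text{and}\qquad\|X(1)-X(0)\|_2\ge n^{-3/2}.$$
Given $g_1,\dots,g_{i-1}$, we claim that $g_i$ can be chosen so that every admissible pair satisfies
$$\max_p\|f_i(X(p))-f_i(Y(p))\|_\infty\ge a_i/2. \tag{5}$$

Fix an admissible pair. Let $p^*$ be the first time at which either curve is at Euclidean distance $n^{-3/2}$ from its starting point. The rest of the argument is symmetric in the two curves, so assume this curve is $X$. Let $v$ be the unit vector along $X(p^*)-X(0)$. By continuity, there are $p_1,\dots,p_M\le p^*$ with
$$\langle v,X(p_j)-X(0)\rangle=jn^{-3/2}/M.$$
Moreover, $\|X(p_j)-Y(p_l)\|_2\ge n^{-3/2}$ for all $j,l$. So the points $\Lambda_iX(p_j)$ and $\Lambda_iY(p_j)$ satisfy the hypotheses of Lemma A.2.

Draw the $k$ coordinates of $g_i$ independently. The earlier terms of $f_i$ contribute only fixed offsets $t_j$, so (5) fails with probability at most $e^{-kM/20}$. A union bound over pairs proves the claim.

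*Step 4: separation.* Suppose that two models, a state $x$, and policies $\pi,\pi'$ satisfy
$$W(\eta^\pi(x),\eta^\pi_{\tilde m}(x))\ge8/n\qquad\text{and}\qquad W(\eta^\pi(x),\eta^{\pi'}(x))\ge8/n. \tag{6}$$
Approximate the two curves of $\pi_p$ by $X,Y\in\mathcal C_i$. By (4), both $\|X(0)-Y(0)\|_1$ and $\|X(1)-X(0)\|_1$ are at least $4/n-4\tau\ge3/n$. By Cauchy–Schwarz, the pair is admissible. Then (5) gives a $p$ with
$$\|\psi(\eta^{\pi_p}(x))-\psi(\eta_{\tilde m}^{\pi_p}(x))\|_\infty\ge\frac{a_i}2-4\tau-\sum_{l>i}a_l\ge a_i\Big(\frac12-\frac1{10}-\frac17\Big)>\frac{a_i}4.$$
So (6) is impossible for $(\psi,\varepsilon)$-equivalent models with $\varepsilon\le a_i/4$. When $\varepsilon=0$ this holds for every $i$, which proves part 1. In general, Remark 2.3 gives
$$\mathrm{Reg}_\gamma(\psi,\varepsilon)\le16/n\qquad\text{whenever }\varepsilon\le a_i/4. \tag{7}$$

*Step 5: the rate.* From the definitions,
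$$1/a_i\le C(n^{3/2}+Hn^{5/2}/k)\log^5(nH).$$
Put $r=\varepsilon^{2/3}+(H\varepsilon/k)^{2/5}$ and $\ell=\log(eH/\varepsilon)$. For a large constant $C_1$, let $n\ge4$ be the largest power of four not exceeding $1/(C_1r\ell^4)$. If there is none, part 2 follows from $\mathrm{Reg}\le2$. Otherwise $n\le1/\varepsilon$, and
$$\varepsilon/a_i\le C\big((nr)^{3/2}+(nr)^{5/2}\big)\ell^5\le1/4.$$
By (7), the regret is at most $64C_1r\ell^4$. ∎

### A.3 Section 5 Proofs

Fix $\gamma\in(0,1)$ and an integer $K\ge2$. Constants may now depend on $\gamma$ and $K$, and $n$ is sufficiently large. We write $\nu^\circ$ for $\nu$ translated to have mean zero.

All models have states $x_0,\dots,x_4$ and actions $0,1$. Their transitions do not depend on the action:

- From $x_0$, move to $x_1$ or $x_2$ with probability $1/2$ each.
- From $x_2$, move to $x_2$ or $x_3$ with probability $1/2$ each.
- From $x_1$, $x_3$ and $x_4$, move to $x_4$, where the reward is zero.

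Only the reward at $x_2$ depends on the action. A policy is therefore described by $p=\pi(1\mid x_2)$, and we write $\eta^p$ for its return distributions.

**Lemma A.3.** *There are laws $\nu_a\in\mathscr P$, indexed by $a\in[-3,3]^n$, such that*
$$cn^{-2}\|a-a'\|_1-Cn^{-5}\le W(\nu_a,\nu_{a'})\le Cn^{-2}\|a-a'\|_1. \tag{8}$$
*To each polynomial curve $P:[0,1]\to[-3,3]^n$ of degree at most $K$, with coefficients in $[-3,3]$, one can assign a model as above so that the following hold.*

1. *$W(\eta^p(x_0),\nu_{P(p)})\le Cn^{-5}$ for all $p$.*
2. *Changing the constant coefficient of $P$ by a vector $b$ changes only the reward law at $x_1$, and moves it by at most $Cn^{-2}\|b\|_1$ in $W$.*
3. *At every state, the mean return does not depend on $p$. The means at $x_0$ in any two of these models differ by at most $Cn^{-5}$.*
4. *Every law $\eta^p(x_2)^\circ$ is at distance at least $c$ from every law $\eta^{p'}(x_0)^\circ$, including across models.*

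*Proof.* We first use unbounded rewards, for which the calculation is exact, and then rescale and clip them. Write $\hat f(\omega)=\int e^{\mathrm i\omega z}f(z)\,dz$.

*Building blocks.* Let $\chi$ be the probability density proportional to the convolution of $(\sin(z/6)/z)^6$ with $\mathbf 1_{[-1,1]}$. It is even, it satisfies $c\le(1+|z|)^6\chi(z)\le C$, and $\hat\chi$ is supported in $[-1,1]$. Put
$$\Omega=2\gamma^{-(K+1)},\qquad J=\{\omega:\Omega\le|\omega|\le\Omega/\sqrt\gamma\}.$$
The sets $\gamma^tJ$, for $t\in\mathbb Z$, are pairwise disjoint. Choose real, even Schwartz functions as follows.

- $\varphi\ne0$ has $\hat\varphi$ supported in $J$.
- $\varphi_l$, for $0\le l\le K$, has $\hat\varphi_l(\omega)=\hat\varphi(\gamma^{-(l+1)}\omega)$.
- $\zeta$ has $\hat\zeta=0$ for $|\omega|\le2/\sqrt\gamma$ and $\hat\zeta=1$ for $2/\gamma\le|\omega|\le\Omega$.

Each of these functions $f$ has integral zero, and there is $\beta>0$ with $\beta|f|\le\chi$ for all of them. Thus $\chi+tf$ is a probability density whenever $|t|\le\beta$.

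Let $\Theta$ be the Schwartz antiderivative of $\varphi*\varphi$. Choose $L$ so that $[-L/2,L/2]$ carries at least three quarters of $\int|\Theta|$. Applying the triangle inequality on each interval $[Lj-L/2,Lj+L/2]$ gives
$$\tfrac12\|\Theta\|_{L^1}\|b\|_1\le\Big\|\sum_{j=1}^nb_j\Theta(\cdot-Lj)\Big\|_{L^1}\le\|\Theta\|_{L^1}\|b\|_1. \tag{9}$$
Finally, set $R=1-\gamma$, $w=\gamma R/20$ and $\sigma=w\gamma^{K+1}/(Ln)$.

*Unscaled rewards.* For parameters $|\alpha_{jl}|\le\beta$, assign the reward laws
$$\begin{aligned}
x_0:&\quad\chi+\beta\varphi,\\
x_1:&\quad\frac12\delta_{R/\sigma}+\frac1{2n}\sum_{j=1}^n(\chi+\alpha_{j0}\varphi_0)(\cdot-Lj/\gamma),\\
x_2:&\quad\chi\ \text{ for action }0,\qquad\chi+\beta\zeta\ \text{ for action }1,\\
x_3:&\quad\frac1{Kn}\sum_{l=1}^K\sum_{j=1}^n(\chi+\alpha_{jl}\varphi_l)(\cdot-Lj/\gamma^{l+1}).
\end{aligned}$$
Let $e_0$ be the law at $x_1$, and let $e_l$ be the law at $x_3$ for every $l\ge1$. A trajectory from $x_0$ visits $x_2$ exactly $l$ times with probability $2^{-l-1}$. Its return therefore has characteristic function
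$$\Phi(\omega)=(\hat\chi+\beta\hat\varphi)(\omega)\sum_{l\ge0}2^{-l-1}\,\hat e_l(\gamma^{l+1}\omega)\prod_{t=1}^l(\hat\chi+p\beta\hat\zeta)(\gamma^t\omega).$$

The first factor vanishes outside $[-1,1]\cup J$. On $[-1,1]$, $\Phi$ depends on neither $p$ nor the $\alpha_{jl}$.

On $J$, the factors of the product equal $p\beta$ for $t\le K$ and zero for $t=K+1$, so the terms with $l>K$ vanish. For $l\le K$, only the $\varphi_l$ components contribute to $\hat e_l(\gamma^{l+1}\omega)$, together with the atom when $l=0$. Hence, on $J$,
$$\Phi(\omega)=\frac{\beta\hat\varphi(\omega)}4e^{\mathrm i\omega\gamma R/\sigma}+\frac{\beta\hat\varphi(\omega)^2}{n}\sum_{j=1}^ne^{\mathrm i\omega Lj}\left[\frac{\alpha_{j0}}4+\sum_{l=1}^K\frac{\alpha_{jl}(\beta p)^l}{2^{l+1}K}\right].$$
For a sufficiently small constant $\kappa>0$, we can choose $|\alpha_{jl}|\le\beta$ so that the bracket equals $\kappa P_j(p)$. The return law is then $\bar\nu_{P(p)}$, where
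$$\bar\nu_a=\bar\nu_0+\frac{\beta\kappa}n\sum_ja_j(\varphi*\varphi)(\cdot-Lj)$$
and $\bar\nu_0$ depends on neither $P$ nor $p$. Taking constant curves shows that each $\bar\nu_a$ is a probability measure. All of them have the same mean, because their characteristic functions agree near zero. By (9), $W(\bar\nu_a,\bar\nu_{a'})$ is within constant factors of $\|a-a'\|_1/n$.

*Rescaling and clipping.* Define the model by multiplying every reward by $\sigma$ and clipping it to $[-R,R]$. Define $\nu_a$ by scaling $\bar\nu_a$ by $\sigma$ and clipping to $[-1,1]$.

Apart from the atoms at $0$ and $R$, each scaled reward is a mixture of variables $z+\sigma Z$, where $z\in[0,w]$ and $Z$ has density at most $2\chi$. The tail bound on $\chi$ shows that clipping changes each reward, and hence the return, by $O(\sigma^5)=O(n^{-5})$ in expected absolute value. Clipping also never increases $W$. This proves (8) and property 1.

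Property 2 follows from the formula for the reward at $x_1$, since $\varphi_0$ has an integrable antiderivative. For property 3, both rewards at $x_2$ remain symmetric about zero after clipping, and the laws $\bar\nu_a$ have a common mean.

For property 4, we may ignore errors of $O(1/n)$ in $W$. The return from $x_2$ then lies in $[0,w]$. The return from $x_0$ equals $20w$ with probability $1/4$ and otherwise lies in $[0,w]$. Their mean absolute deviations are at most $w$ and at least $3w$, respectively, so the centered laws are at distance at least $2w-o(1)$. ∎

We will use McDiarmid's inequality (McDiarmid, 1989). If a function of $N$ independent variables changes by at most $h$ when any one variable changes, then it deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/(Nh^2))$.

**Proof of Theorem 5.1.** Let $\psi$ be a Lipschitz sketch of size $k\le n^{5A/2}$. We choose $n$ and $K$ at the end.

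*Step 1: random arcs.* Put $\theta=n^{-4/K}$. Draw independent uniform phases $\xi_j\in[0,2\pi)$ and signs $s_j\in\{-1,1\}$. For $b\in\{0,1\}^n$, define
$$a^b_j(p)=b_j+\cos(\xi_j+s_j\theta p),\qquad f_b(p)=\psi(\nu_{a^b(p)}).$$
By (8), each coordinate of $f_b$ is $(C/n)$-Lipschitz in $p$.

Let $m_b$ be the model that Lemma A.3 assigns to the degree-$K$ Taylor polynomial of $a^b$ at zero, and let $\eta_b^p$ denote its return distributions. The Taylor error in each coordinate is at most $\theta^{K+1}\le n^{-4}$. Hence
$$W(\eta_b^p(x_0),\nu_{a^b(p)})\le Cn^{-5}. \tag{10}$$
The return laws at $x_2$, $x_3$ and $x_4$ do not depend on $b$. The law $\eta_b(x_1)$ does not depend on $p$. By the law of large numbers, with probability $1-o(1)$ we have, for all $b$,
$$\|a^b(1)-a^b(0)\|_1=2\sin(\theta/2)\sum_j|\sin(\xi_j+s_j\theta/2)|\ge c\theta n. \tag{11}$$

*Step 2: two equivalent models.* We claim that there are $\xi,s$ satisfying (11), and $b,b'$ with $\|b-b'\|_1\ge n/4$, such that $m_b$ and $m_{b'}$ are $(\psi,\varepsilon_n)$-equivalent for
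$$\varepsilon_n=Cn^{-3/2}\min\{1,k/n\}\log^3n. \tag{12}$$

First suppose $k>n/\log^2n$. Fix $\xi,s$ satisfying (11), and draw $b,b'$ independently and uniformly. Each coordinate of $f_b(p)-f_{b'}(p)$ has mean zero and changes by at most $Cn^{-2}$ when one bit changes. The same holds for $\psi(\eta_b(x_1))-\psi(\eta_{b'}(x_1))$.

By McDiarmid's inequality, each of these quantities exceeds $n^{-3/2}\log n$ in absolute value with probability at most $2e^{-c\log^2n}$. Take a union bound over the $k$ coordinates and over the multiples $p$ of $n^{-4}$, and extend to all $p$ by the Lipschitz bound. Since $\|b-b'\|_1\ge n/4$ with probability $1-o(1)$, the claim follows from (10).

Now suppose $k\le n/\log^2n$. Put
$$M=\Big\lfloor\frac{n}{k\log^2n}\Big\rfloor,\qquad t=\frac{n^{-3/2}\log n}{M}.$$
Fix $b$, and fix $p,p'$ with $|p-p'|\le1/M$. The vector $\xi'=\xi+s\theta(p+p')/2$ is uniform modulo $2\pi$ and independent of $s$. With $h=\theta(p-p')/2$,
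$$a^b(p)=b+\cos(\xi'+hs),\qquad a^b(p')=b+\cos(\xi'-hs).$$
Given $\xi'$, each coordinate of $f_b(p)-f_b(p')$ is an odd function of $s$, so it has mean zero. By (8), it changes by at most $Cn^{-2}/M$ when one sign changes. It therefore exceeds $t$ in absolute value with probability at most $2e^{-c\log^2n}$.

Call $b$ *slow* if
$$\|f_b(p)-f_b(\lfloor Mp\rfloor/M)\|_\infty\le2t\qquad\text{for all }p.$$
A union bound over the coordinates and the multiples of $1/(Mn^4)$, together with the Lipschitz bound in $p$, shows that each $b$ is slow with probability $1-o(1)$, uniformly in $b$.

A Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of $\{0,1\}^n$. Greedy selection thus gives at least $e^{n/8}$ words at pairwise distance at least $n/4$. By Markov's inequality, we can fix $\xi,s$ satisfying (11) for which at least half of these words are slow.

For each slow word, record the vectors $f_b(j/M)$ for $0\le j\le M$, and $\psi(\eta_b(x_1))$, rounding every coordinate to a multiple of $n^{-5}$. Each coordinate of $\psi$ takes values in an interval of length two. So the number of possible records is at most
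$$(3n^5)^{k(M+2)}=e^{O(n/\log n)}.$$
Two slow words $b,b'$ must share a record. By (10), their models are equivalent with tolerance $4t+Cn^{-5}\le Ckn^{-5/2}\log^3n$. This proves the claim.

*Step 3: the risk measure.* Take $m^*=m_b$ and $\tilde m=m_{b'}$. For all $p,p'$,
$$\|a^b(p)-a^{b'}(p')\|_1\ge n/4-\theta n.$$
Combine this with (8), (10), (11) and property 3 of Lemma A.3. For $\delta=c\theta/n$ with $c$ small enough, we obtain
$$W(\eta_b^0(x_0)^\circ,\eta_b^1(x_0)^\circ)\ge2\delta,\qquad W(\eta_b^p(x_0)^\circ,\eta_{b'}^{p'}(x_0)^\circ)\ge2\delta\quad\text{for all }p,p'. \tag{13}$$
Define
$$\rho(\nu)=\mathbb E\nu+\tfrac12\Big(\delta-\min\big\{W(\nu^\circ,\eta_b^1(x_0)^\circ),\ W(\nu^\circ,\eta_{b'}^0(x_0)^\circ)\big\}\Big)_+.$$
Centering is 2-Lipschitz, so the second term, which we call the bonus, is 1-Lipschitz. Hence $\rho$ is monotone and translation-equivariant, and $\rho/2$ is Lipschitz.

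In both models, the means do not depend on $p$, and the bonus vanishes at $x_2$ by property 4. So every policy is optimal at $x_1,\dots,x_4$. At $x_0$, the policy $p=1$ is optimal in $m^*$ and $p=0$ is optimal in $\tilde m$, each with bonus $\delta/2$.

Let $p$ be any optimal policy of $\tilde m$. By (13), $\eta_{b'}^p(x_0)^\circ=\eta_{b'}^0(x_0)^\circ$. Since the means agree, (8) and (10) give
$$\|a^b(p)-a^b(0)\|_1=\|a^{b'}(p)-a^{b'}(0)\|_1\le Cn^{-3}.$$
It follows that $W(\eta_b^p(x_0),\eta_b^0(x_0))\le Cn^{-5}<\delta$. By (13), this policy receives no bonus in $m^*$. Its regret for $\rho/2$ is therefore
$$\delta/4\ge cn^{-1-4/K}.$$

*Step 4: parameters.* Put $r=\max\{(\varepsilon/k)^{2/5},\varepsilon^{2/3}\}$ and $n=\lceil r^{-1-1/K}\rceil$. Since $r\le\varepsilon^{2/5}$, we have $k\le\varepsilon^{-A}\le n^{5A/2}$, and $n\to\infty$ as $\varepsilon\to0$.

The definition of $r$ gives $r^{3/2}\min\{1,kr\}\le\varepsilon$. So by (12), for small $\varepsilon$,
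$$\varepsilon_n\le C\varepsilon\,r^{3/(2K)}\log^3n\le\varepsilon.$$
The regret is at least $c\,r^{(1+1/K)(1+4/K)}$. Choose $K$ with $(1+1/K)(1+4/K)<1+\alpha$. For sufficiently small $\varepsilon$, the regret then exceeds $r^{1+\alpha}$. ∎

## B Limitations and future work

Our results concern what equivalence implies, and they do not give an efficient way to learn an equivalent model. The statistic of Theorem 4.1 comes from the probabilistic method. We do not claim that it is Bellman-closed, so the Bellman-residual loss of Kastner et al. (2023) need not characterize its equivalence class. The upper bound in Theorem 3.2 assumes exact matching.

Theorem 5.1 concerns the whole class of Lipschitz risk measures, and smaller classes, such as the coherent ones, may admit faster rates. We have not determined the optimal dependence on $H$, the subpolynomial factors in Corollary 5.2, or the exponent for approximate equivalence when $\gamma=0$.
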